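# Single-Sink Vertex Connectivity with Vertex Costs: An $O(k+\log|T|)$-Approximation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In single-sink $k$-connectivity, one seeks a cheapest subgraph of an undirected graph in which each of $h$ terminals has $k$ internally vertex-disjoint paths to a root. Chekuri and Korula gave a $k^{O(k)}\log h$-approximation for edge costs. The best published ratios we know of, both due to Nutov, are $O(k\log k)$ for edge costs and $O(k^2\log h)$ when vertices also have costs.

We give a randomized polynomial-time algorithm for edge *and* vertex costs whose expected ratio is $O(k+\log h)$, for every $k$. The bound holds against the natural linear program. For $k=O(\log h)$ it matches the NP-hardness threshold up to a constant factor. We obtain the same ratio for single-sink rent-or-buy with unit demands, where all edges and all vertices other than the terminals and the root may have costs. The main tool is a dual-packing lemma, which shows that randomly buying vertices according to the linear program makes vertex costs behave like edge costs.

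## 1 Introduction

Let $G=(V,E)$ be an undirected graph with a root $r$ and a set $T\subseteq V\setminus\{r\}$ of $h\ge2$ terminals, and let $k\ge1$ be an integer. A *routing* gives every terminal $k$ internally vertex-disjoint paths to $r$. We assume that one exists. Every edge and every vertex has a non-negative cost.

In SS-$k$-CONNECTIVITY, a routing pays once for each edge and vertex it uses. In SS-$k$-RENT-OR-BUY there is also a parameter $M\ge1$, and an edge or vertex of cost $c$ used by $i$ terminals contributes $c\cdot\min\{M,i\}$. For the second problem we assume that the terminals and the root cost nothing. When $k=1$, the first problem is the node-weighted Steiner tree problem.

**Motivation:** For edge costs, Chakraborty, Chuzhoy and Khanna [1] gave the first non-trivial approximation for $k\ge3$. Chekuri and Korula [2] proved a ratio of $O(k^{2k}\log h)$ for both problems, and Chuzhoy and Khanna [6] independently obtained $O(k\log h)$ for connectivity; see also [3]. Nutov [14] then achieved $O(k\log k)$. A polynomial dependence on $k$ is unavoidable, since for large $k$ a ratio of $k^{1/5-\epsilon}$ is NP-hard under randomized reductions [13].

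Vertex costs are more general, because an edge cost can be moved to a subdividing vertex. They are also harder. Already for $k=1$ they encode set cover, and the $O(\log h)$ ratio of Klein and Ravi [12] is optimal. For larger $k$, the ratio $O(k^7\log^2|V|)$ of [6] was improved to $O(k^2\log h)$ in [14]. These bounds multiply the loss due to connectivity by the loss due to set cover. We show that the two losses can be added.

**Results and Technical Contributions:** Our algorithms are randomized and run in polynomial time with $k$ part of the input. They always return a feasible routing, and the ratios bound its expected cost. All terminals have the same requirement $k$. With costs on both edges and vertices, we obtain:

- An $O(k+\log h)$-approximation for SS-$k$-CONNECTIVITY.
- An $O(k+\log h)$-approximation for SS-$k$-RENT-OR-BUY, with unit demands and cost-free terminals and root.

Thus $O(\log h)$ disjoint paths per terminal can be approximated as well as a single path, up to a constant factor, and in this range the ratio is optimal (Proposition 5). More precisely, both ratios are $O(k+\min\{\Delta,\log h\})$, where $\Delta\ge2$ bounds the degrees of the vertices of positive cost. Edge costs are the case $\Delta=2$, in which the ratio is $O(k)$. We do not obtain a ratio sublinear in $k$.

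The analyses in [2, 3, 6] rest on the fact that terminals can be joined to one another cheaply even if each pays separately for its own paths. With vertex costs this is false, because every terminal may need the same expensive vertex. Our main lemma restores it: each random batch of vertices, of expected cost $O(\mathrm{OPT})$, halves the expected excess. The proof uses non-uniform dual balls in the spirit of [2], together with a supermodularity argument.

We must also avoid paying $\log h$ at each of the $k$ levels of connectivity. To do so, we temporarily attach a sparse random set of *anchors* to the root, having first ensured that any small cut around an anchor encloses many terminals. The long-range part of the problem is then solved only once.

Several ingredients come from earlier work. Weak connectivity, and the edge-cost form of Lemma 2(a), are due to Chuzhoy and Khanna [6]. Sampling terminals so that they miss a given separator is from [7]. Doubling the sizes of cores is from Nutov [14], and scaling a fractional solution by the remaining requirement is from [10]. Cheriyan and Végh [4] eliminated small deficient sets before applying iterated rounding, in the setting of spanning subgraphs. The rent-or-buy algorithm uses the random marking of [11], as does [2].

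## 2 Connectivity

Subdivide every edge and move its cost to the new vertex. Every solution pays for $T\cup\{r\}$, so we may set those costs to zero. We are left with vertex weights $w$ that vanish on $T\cup\{r\}$, and no two vertices of $T\cup\{r\}$ are adjacent. We discard isolated vertices. All weight functions below are non-negative and vanish on $T\cup\{r\}$.

Let $w^Z$ denote $w$ with the weights in $Z$ set to zero. For an edge set $F$, put $c_w(F)=\sum_{uv\in F}(w_u+w_v)$. This bounds the weight of the vertices that $F$ touches. We write $a^+=\max\{a,0\}$.

For an edge set $J$, let $N_J(X)$ be the set of vertices outside $X$ that have a $J$-neighbor in $X$. A *cut* of $J$ is a set $X$ that contains a terminal and satisfies $r\notin X\cup N_J(X)$. Its *order* is $|N_J(X)|$. We call $J$ *$\kappa$-feasible* if every terminal has $\kappa$ internally disjoint paths to $r$ in $J$. By Menger's theorem, this holds exactly when no cut has order less than $\kappa$. Throughout, $\kappa\le k$.

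Our building block is essentially the augmentation of [2]. Let $t\in T$ and $U\subseteq T-t$. A *weak $\kappa$-fan* from $t$ to $U$ consists of $\kappa$ paths from $t$ to $U\cup\{r\}$ whose interiors are pairwise disjoint and avoid $U\cup\{r\}$. It is a *$\kappa$-fan* if no two paths end at the same member of $U$. Truncating the paths of a routing shows that both exist. Their minimum weights, $\mathrm{weak}_w(t,U)$ and $\mathrm{fan}_w(t,U)$, are min-cost flow values.

PROPOSITION 1. *If $J$ contains a $\kappa$-fan from $t$ to $U$, then every cut $X\ni t$ of $J$ contains at least $\kappa-|N_J(X)|$ members of $U$.*

PROOF. Each path that ends outside $X$ meets $N_J(X)$, and different paths do so at different vertices. The other paths end at distinct members of $U\cap X$. ∎

A vector $x\in\mathbb R_{\ge0}^V$ is a *fractional $\kappa$-solution* if each terminal $t$, on its own, can send $\kappa$ units of flow to $r$ with at most $\min\{1,x_v\}$ units through each $v\ne t,r$. Let $\mathrm{OPT}$ be the minimum of $w\cdot x$ over fractional $k$-solutions, for the original weights. This is the vertex-cost version of the linear program in [2], and it has polynomial size.

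The algorithm maintains an edge set $J$, initially empty. Buying a vertex means paying its weight and then setting that weight to zero. Buying a subgraph means buying its vertices and adding its edges to $J$. "Cheapest" refers to the current weights.

We use two subroutines. SAMPLE$(x,\mu)$ buys each vertex $v$ independently with probability $\min\{1,2\mu x_v\}$, and leaves $J$ unchanged. COMPLETE$(\kappa)$, described in Section 2.3, makes $J$ $\kappa$-feasible provided that every cut of order less than $\kappa$ contains at least $2k$ terminals.

When $J$ is $\ell$-feasible, call a cut of order $\ell$ *tight*. The *cores* are the inclusion-minimal sets of the form $X\cap T$ with $X$ tight. Finally, set
$$\mu=\lceil\log_2\min\{h,2\Delta\}\rceil,\qquad m=2\lceil\log_2(2k)\rceil,\qquad \mu'=\lceil\log_2(144mk^2)\rceil .$$

> ANCHOR-AND-CONNECT:
> 1. Compute an optimal fractional $k$-solution $x$ and run SAMPLE$(x,\mu)$.
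> 2. Make each terminal an *anchor* independently with probability $2^{-m}$. Independently, give each terminal one of $2k$ colors uniformly at random. For each anchor $a$ and each color class $U$, buy a cheapest $k$-fan from $a$ to $U-a$.
> 3. For each terminal $t$, buy a cheapest $k$-fan from $t$ to $T-t$.
> 4. Join each anchor to $r$ by $k$ temporary two-edge paths through new vertices of weight zero, and put these paths in $J$. For $\ell=0,\dots,k-1$, with $j=k-\ell$:
>     - (a) For $p=j,2j,4j,\dots$ while $p<2k$: compute the cores and run SAMPLE$(x/j,\mu')$. Then, for each core $C$, buy a cheapest $(\ell+1)$-fan from a terminal of $C$ to the union of the other cores.
>     - (b) Run COMPLETE$(\ell+1)$.
> 5. Delete the temporary paths, run COMPLETE$(k)$, and return $J$.

The analysis revolves around the amount that a set $A\subseteq T$ pays when each member buys its own weak $\kappa$-fan:
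$$W_w(A)=\sum_{t\in A}\mathrm{weak}_w(t,A-t).$$
The first lemma controls this amount, and the second converts weak fans into fans.

LEMMA 2. *Let $x$ be a fractional $\kappa$-solution and let $A\subseteq T$.*

*(a) $W_w(A)\le\min\{h,2\Delta\}\,w\cdot x$. Also, $W_w(A)\le2c_w(H)$ for every $\kappa$-feasible edge set $H$.*

*(b) Let $\mu\ge0$ be an integer, and let $Z$ contain each $v$ independently with probability at least $1-e^{-2\mu x_v}$. Then*
$$\mathbb E\,W_{w^Z}(A)\le2^{-\mu}W_w(A)+8\,w\cdot x .$$

LEMMA 3. *Let $\mathcal C$ be a family of disjoint sets of terminals with union $U$, each of size at least $p$, where $1\le p\le2k$. There is a random set $A\subseteq U$, whose distribution does not depend on $w$, such that*
$$\sum_{C\in\mathcal C}\min_{t\in C}\mathrm{fan}_w(t,U\setminus C)\le\frac{4k}{p}\,\mathbb E\,W_w(A).$$

We prove these lemmas in Sections 2.1 and 2.2, and the following theorem in Section 2.4.

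THEOREM 4. ANCHOR-AND-CONNECT *runs in polynomial time and returns a feasible solution to* SS-$k$-CONNECTIVITY *with edge and vertex costs. Its expected cost is $O(k+\min\{\Delta,\log h\})\cdot\mathrm{OPT}$.*

The usual set cover reduction shows that the logarithmic term is needed.

PROPOSITION 5. *For every $\epsilon>0$, it is NP-hard to approximate* SS-$k$-CONNECTIVITY *with vertex costs within $(1-\epsilon)\ln h$. This holds for each fixed $k$, and also for any polynomial-time computable $k=k(h)\le h$.*

PROOF. Take a set cover instance and make its elements the terminals. Each set becomes a vertex of cost 1, adjacent to its elements and to $r$. Add $k-1$ free vertices adjacent to $r$ and to all terminals. Any cover gives a routing. Conversely, one of the $k$ paths from an element must begin with a set that contains it, so any routing gives a cover. Now apply the hardness of set cover [8]. ∎

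### 2.1 Dual Packing and Sampling

Fix $A$ and $\kappa$, and let $I=V\setminus(A\cup\{r\})$. A *potential* for $t\in A$ is a function $\phi:E\to\mathbb R_{\ge0}$ that takes a common value $\lambda(\phi)$ on the edges at $t$ and vanishes on the edges at $(A-t)\cup\{r\}$. Its support plays the role of a ball around $t$.

For $v\in I$, let $\mathrm{top}_v\phi$ and $\mathrm{bot}_v\phi$ be the largest and smallest values of $\phi$ on the edges at $v$, and let $\mathrm{osc}_v\phi$ be their difference. Define
$$\mathrm{val}_w(\phi)=\kappa\lambda(\phi)-\sum_{v\in I}(\mathrm{osc}_v\phi-w_v)^+ .$$

LEMMA 6. *Let $\phi$ be a potential for $t$, and let $F$ be a weak $\kappa$-fan from $t$ to $A-t$ with interior vertex set $I(F)$. For $v\in I(F)$, let $\delta_v$ be the absolute difference of the values of $\phi$ on the two edges of $F$ at $v$. Then*
$$\mathrm{val}_w(\phi)\le\sum_{v\in I(F)}\min\{\delta_v,w_v\}.\tag{1}$$
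*Moreover, $\max_\phi\mathrm{val}_w(\phi)=\mathrm{weak}_w(t,A-t)$.*

PROOF. Along each path of $F$ the potential goes from $\lambda(\phi)$ to $0$, so $\kappa\lambda(\phi)\le\sum_v\delta_v$. Since $\delta_v\le\min\{\delta_v,w_v\}+(\mathrm{osc}_v\phi-w_v)^+$, we get (1). In particular, no potential has value above $\mathrm{weak}_w(t,A-t)$.

By min-cost flow duality, $\mathrm{weak}_w(t,A-t)=\kappa\lambda-\sum_{v\in I}z_v$ for some $\lambda\ge0$ and $z\ge0$ with the following property. Every path from $t$ to $(A-t)\cup\{r\}$ with interior in $I$ has length at least $\lambda$ under the vertex lengths $w+z$.

Let $d(e)$ be the least length of a walk that starts at $t$, has last edge $e$, and has all its interior vertices in $I$. Only interior vertices are counted, and $d(e)=\infty$ if there is no such walk. Then $\phi(e)=(\lambda-d(e))^+$ is a potential with $\lambda(\phi)=\lambda$.

If $e$ and $e'$ meet at $v\in I$, a walk ending with $e$ can either be extended by $e'$ or have its last edge replaced by $e'$. Hence $d(e')\le d(e)+w_v+z_v$. It follows that $\mathrm{osc}_v\phi\le w_v+z_v$, so $\mathrm{val}_w(\phi)\ge\kappa\lambda-\sum_vz_v$. ∎

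The balls can be made disjoint at the loss of a factor of two.

LEMMA 7. *There are potentials $\psi_t$, $t\in A$, with pairwise disjoint supports and $\sum_t\mathrm{val}_w(\psi_t)\ge W_w(A)/2$.*

PROOF. Let $\phi_t$ be an optimal potential for $t$. Put
$$\chi_t=\Big(\phi_t-\max_{s\in A-t}\phi_s\Big)^+,\qquad\psi_t=\chi_t/2,$$
where an empty maximum is $0$. The supports are disjoint. The other potentials vanish on the edges at $t$, so $\chi_t$ is a potential with $\lambda(\chi_t)=\lambda(\phi_t)$. It therefore suffices to prove, for each $v\in I$, that
$$\sum_t(\mathrm{osc}_v\chi_t-2w_v)^+\le\sum_t(\mathrm{osc}_v\phi_t-w_v)^+.\tag{2}$$

Restrict all functions to the set $E_v$ of edges at $v$. Truncate $\phi_t$ to
$$\tilde\phi_t=\min\big\{\phi_t,\ \max\{\mathrm{bot}_v\phi_t,\ \mathrm{top}_v\phi_t-w_v\}\big\}.$$
Then $0\le\phi_t-\tilde\phi_t\le w_v$ and $\mathrm{osc}_v\tilde\phi_t=(\mathrm{osc}_v\phi_t-w_v)^+$. Define $\tilde\chi_t$ from the truncated functions by the same formula as $\chi_t$. We have $|\chi_t-\tilde\chi_t|\le w_v$, so $\mathrm{osc}_v\chi_t-2w_v\le\mathrm{osc}_v\tilde\chi_t$. Thus (2) follows once we show
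$$\sum_t\mathrm{osc}_v\tilde\chi_t\le\sum_t\mathrm{osc}_v\tilde\phi_t .$$

For $\theta\ge0$, let $P_t=\{e\in E_v:\tilde\phi_t(e)>\theta\}$ and $Q_t=P_t\setminus\bigcup_{s\ne t}P_s$. Call a subset of $E_v$ *proper* if it is neither empty nor all of $E_v$. The number $\mathrm{osc}_v\tilde\phi_t$ equals the measure of the set of $\theta$ for which $P_t$ is proper. Since $\tilde\chi_t=\int_0^\infty\mathbf 1_{Q_t}\,d\theta$, the number $\mathrm{osc}_v\tilde\chi_t$ is at most the measure of the set of $\theta$ for which $Q_t$ is proper.

It remains to check that, for each $\theta$, there are no more proper sets $Q_t$ than proper sets $P_t$. If no $P_s$ equals $E_v$, then $P_t$ is proper whenever $Q_t$ is. If some $P_s$ equals $E_v$, then only $Q_s$ can be non-empty, and if $Q_s$ is proper then so is some other $P_t$. ∎

PROOF OF LEMMA 2. Truncate the flow paths of $t$ at their first vertex in $(A-t)\cup\{r\}$. By integrality of the flow polytope, there is a random weak fan $F_t$ with $\Pr[v\in I(F_t)]\le x_v$ for every $v$.

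(a) The expected weight of $F_t$ is at most $w\cdot x$, so $W_w(A)\le h\,w\cdot x$.

Next take the potentials of Lemma 7 and apply (1) to $\psi_t$ and $F_t$. A vertex $v$ contributes at most $w_vx_v$ in expectation, and it contributes only if an edge at $v$ lies in the support of $\psi_t$. If $w_v>0$, this happens for at most $\Delta$ terminals. Hence $W_w(A)\le2\Delta\,w\cdot x$.

If we instead use weak fans inside $H$, then $v$ contributes at most $w_v$ for at most $\deg_H(v)$ terminals. This gives $W_w(A)\le2c_w(H)$.

(b) Vertices outside $I$ have weight zero, so we may assume $Z\subseteq I$. Put $q_v(\phi)=\min\{\mathrm{top}_v\phi,w_v\}$ and
$$\Psi_t(Z)=\sup_\phi\Big(\mathrm{val}_w(\phi)-\sum_{v\in Z}q_v(\phi)\Big),$$
where $\phi$ ranges over the potentials for $t$. The function $\Psi_t$ is non-negative and non-increasing. By Lemma 6, $\Psi_t(\emptyset)=\mathrm{weak}_w(t,A-t)$. By (1), $\Psi_t(Z)=0$ whenever $Z$ contains the interior of a weak fan.

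*The function $\Psi_t$ is supermodular.* Let $\phi_\vee$ and $\phi_\wedge$ be the pointwise maximum and minimum of two potentials $\phi_1,\phi_2$. Both are potentials, and their $\lambda$-values sum to $\lambda(\phi_1)+\lambda(\phi_2)$. Fix $v$, and write $a_i=\mathrm{top}_v\phi_i$ and $b_i=\mathrm{bot}_v\phi_i$. Then
$$\mathrm{osc}_v\phi_\vee\le\max_ia_i-\max_ib_i,\qquad\mathrm{osc}_v\phi_\wedge\le\min_ia_i-\min_ib_i .$$
The two right-hand sides lie between $a_1-b_1$ and $a_2-b_2$, and have the same sum as these two numbers. The function $y\mapsto(y-w_v)^+$ is convex and non-decreasing, so
$$\mathrm{val}_w(\phi_\vee)+\mathrm{val}_w(\phi_\wedge)\ge\mathrm{val}_w(\phi_1)+\mathrm{val}_w(\phi_2).$$
Also $q_v(\phi_\vee)=\max_iq_v(\phi_i)$ and $q_v(\phi_\wedge)\le\min_iq_v(\phi_i)$. Using $\phi_\vee$ for $Z_1\cap Z_2$ and $\phi_\wedge$ for $Z_1\cup Z_2$, and taking suprema, we obtain
$$\Psi_t(Z_1\cap Z_2)+\Psi_t(Z_1\cup Z_2)\ge\Psi_t(Z_1)+\Psi_t(Z_2).$$

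*Sampling reduces $\Psi_t$ geometrically.* By supermodularity,
$$\Psi_t(Z)=\Psi_t(Z)-\Psi_t(Z\cup I(F_t))\le\sum_{v\in I(F_t)}\big(\Psi_t(Z)-\Psi_t(Z+v)\big).$$
Averaging over $F_t$ gives $\Psi_t(Z)\le\sum_vx_v(\Psi_t(Z)-\Psi_t(Z+v))$.

Give each $v\in I$ an independent exponential clock of rate $x_v$, and let $Z_\alpha$ be the set of vertices whose clocks have rung by time $\alpha$. Then
$$\frac{d}{d\alpha}\mathbb E\,\Psi_t(Z_\alpha)=-\mathbb E\sum_vx_v\big(\Psi_t(Z_\alpha)-\Psi_t(Z_\alpha+v)\big)\le-\mathbb E\,\Psi_t(Z_\alpha).$$
Hence $\mathbb E\,\Psi_t(Z_\alpha)\le e^{-\alpha}\,\mathrm{weak}_w(t,A-t)$.

*From $\Psi_t$ to actual costs.* Fix $Z$, and apply Lemma 7 to the weights $w^Z$. For the resulting potentials,
$$\mathrm{val}_{w^Z}(\psi_t)=\mathrm{val}_w(\psi_t)-\sum_{v\in Z}\min\{\mathrm{osc}_v\psi_t,w_v\}.$$
The term for $v$ equals $q_v(\psi_t)$ unless $\mathrm{bot}_v\psi_t>0$, in which case it falls short by at most $w_v$. The supports are disjoint, so each $v$ is exceptional for at most one $t$. Therefore
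$$W_{w^Z}(A)\le2\sum_t\Psi_t(Z)+2w(Z).$$
Taking $Z=Z_\alpha$ with $\alpha=2$ gives
$$\mathbb E\,W_{w^Z}(A)\le2e^{-2}W_w(A)+4\,w\cdot x\le\tfrac12W_w(A)+4\,w\cdot x .$$
The set in the lemma can be coupled to contain $\mu$ independent batches of this kind. Weights only decrease, so iterating the last inequality proves (b). ∎

### 2.2 From Weak Fans to Fans

PROOF OF LEMMA 3. We first claim that if $B\subseteq U'\subseteq T-t$ is random, with $\Pr[u\in B]\le1/(2k)$ for every $u$, then
$$\mathrm{fan}_w(t,U')\le2\,\mathbb E\,\mathrm{weak}_w(t,B).\tag{3}$$

By duality, $\mathrm{fan}_w(t,U')=\kappa\lambda-\sum_vz_v$, where $\lambda\ge0$, $z\ge0$ and $z_t=z_r=0$, and every path from $t$ to $U'\cup\{r\}$ has $(w+z)$-length at least $\lambda$. Here the last vertex counts toward the length. Let $d(v)$ be the distance from $t$ to $v$ in $G-r$, not counting $v$ itself. For $0\le\theta<\lambda$, define
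$$D_\theta=\{v:d(v)\le\theta<d(v)+w_v\},\qquad S_\theta=\{v:d(v)+w_v\le\theta<d(v)+w_v+z_v\}.$$

Consider the intervals $[d(v),d(v)+w_v+z_v)$ of the vertices $v\ne r$ along a path of a weak fan from $t$ to $B$. The first starts at $0$, each starts no later than the previous one ends, and the last ends at or after $\lambda$. So the path meets $D_\theta\cup S_\theta$ for every $\theta$.

If $|S_\theta|<\kappa$, then $B$ misses $S_\theta$ with probability at least $1/2$. In that case at most $|S_\theta|$ paths of the weak fan meet $S_\theta$. Each other path meets $D_\theta$, and does so at an interior vertex, since vertices of $D_\theta$ have positive weight. A vertex $v$ lies in $D_\theta$ for a set of $\theta$ of measure at most $w_v$. Integrating,
$$\mathbb E\,\mathrm{weak}_w(t,B)\ge\frac12\int_0^\lambda(\kappa-|S_\theta|)^+\,d\theta\ge\frac12\Big(\kappa\lambda-\sum_vz_v\Big),$$
which proves (3).

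Now let each $C\in\mathcal C$ independently, with probability $p/(2k)$, put one uniformly random member into $A$. Every terminal is chosen with probability at most $1/(2k)$. Conditioned on $t\in C$ being chosen, (3) applies with $B=A-t$ and $U'=U\setminus C$. Hence
$$\mathbb E\,W_w(A)\ge\sum_{C}\sum_{t\in C}\frac{p}{2k|C|}\cdot\frac12\,\mathrm{fan}_w(t,U\setminus C),$$
and the lemma follows. ∎

### 2.3 Covering Cuts with Many Terminals

A *set-pair* is an unordered pair $\{X,Y\}$ of disjoint non-empty vertex sets. Its *separator* is $S=V\setminus(X\cup Y)$. An edge *crosses* the pair if it joins $X$ to $Y$, and $d_J(X,Y)$ is the number of crossing edges in $J$. A pair is *rooted* if its sides can be named so that $r\in Y$ and $X$ contains a terminal. We always name the sides of a rooted pair in this way.

Put $f(X,Y)=(\kappa-|S|-d_J(X,Y))^+$ for rooted pairs, and $f=0$ otherwise. By Menger's theorem, $J$ is $\kappa$-feasible exactly when $f$ is identically zero. Consider the linear program
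$$\textbf{Cover}(\kappa):\quad\min\sum_{uv\in E\setminus J}(w_u+w_v)\,y_{uv}\quad\text{s.t.}\quad\sum_{e\notin J\text{ crossing }\{X,Y\}}y_e\ge f(X,Y)\ \ \forall\{X,Y\},\quad0\le y\le1 .$$
It can be solved in polynomial time, with max-flow as the separation oracle.

We use the following result of Fleischer, Jain and Williamson [9] and Cheriyan, Vempala and Vetta [5]. See also [4, Section 2] on restricting the hypothesis to pairs of positive requirement.

THEOREM 8 ([5, 9]). *Let $f$ be a non-negative integer function on set-pairs, read as $0$ when a side is empty. Suppose that whenever $f(X,Y)$ and $f(X',Y')$ are both positive, their sum is at most the larger of*
$$f(X\cap X',Y\cup Y')+f(X\cup X',Y\cap Y')\quad\text{and}\quad f(X\cap Y',Y\cup X')+f(X'\cap Y,Y'\cup X).$$
*Then every non-zero extreme point of the covering polytope above has a coordinate that is at least $1/2$.*

The subroutine COMPLETE$(\kappa)$ buys the edge set given by the next lemma.

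LEMMA 9. *Suppose that every cut of $J$ of order less than $\kappa$ contains at least $2k$ terminals.*

*(a) If $f(X,Y)>0$, then $X$ has the same terminals as some cut of order less than $\kappa$.*

*(b) In polynomial time one can find $F$ such that $J\cup F$ is $\kappa$-feasible and $c_w(F)$ is at most twice the value of* **Cover**$(\kappa)$.

PROOF. (a) From each crossing edge of $J$, pick an end outside $T\cup\{r\}$. Remove the picked vertices from $X$. Every $J$-neighbor of the remaining set lies in $S$ or was picked. So this set is a cut of order at most $|S|+d_J(X,Y)<\kappa$.

(b) Take two pairs with positive requirement. If $X\cap X'$ contains a terminal, then both pairs in the first expression of Theorem 8 are rooted.

Otherwise, $X$ has at least $2k$ terminals by (a). None of them lies in $X'$, and fewer than $k$ lie in the separator of $\{X',Y'\}$. Hence $X\cap Y'$ contains a terminal, and by symmetry so does $X'\cap Y$. Both pairs in the second expression are then rooted.

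Either operation preserves the sum of the separator sizes and does not increase the sum of the values $d_J$. Thus Theorem 8 applies. It continues to apply as $J$ grows, because the hypothesis of the lemma is preserved.

While $f\ne0$, find an optimal extreme point and add to $J$ an edge $e$ with $y_e\ge1/2$. The remaining coordinates are feasible for the new program, so its value drops by at least half the cost of $e$. ∎

### 2.4 Proof of Theorem 4

**Feasibility.** Consider iteration $\ell$ of Step 4. By induction, $J$ is $\ell$-feasible when it begins. The function $|N_J(\cdot)|$ is submodular, so two tight cuts that share a terminal have a tight intersection. Consequently the cores are disjoint, and a tight cut that meets a core contains all of it. Every tight cut contains a core. The cores can be computed by using max-flow to find the minimal tight cut, if there is one, around each terminal.

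We claim that when round $p$ of Step 4(a) begins, every tight cut has at least $p$ terminals. For $p=j$ this follows from Step 3 and Proposition 1. A cut that is tight after round $p$ was tight before it, so it contains a core $C$ of that round. By Proposition 1 and the fan bought for $C$, it meets a second core, and hence contains it. It therefore has at least $2p$ terminals. This proves the claim, and shows that COMPLETE$(\ell+1)$ is applicable.

After Step 4, $J$ is $k$-feasible. Deleting the temporary paths does not change the neighbors of a set that contains neither an anchor nor $r$. So in Step 5, every cut of order less than $k$ contains an anchor. By Step 2 and Proposition 1, such a cut contains a terminal of each of the $2k$ colors. Hence COMPLETE$(k)$ is applicable and the output is feasible. All steps take polynomial time.

**Steps 1–3.** Step 1 has expected cost at most $2\mu\,\mathrm{OPT}$. Let $w^1$ denote the weights after it. All later weights are at most $w^1$. Take $\kappa=k$, and let $A,U\subseteq T$ be independent of Step 1. Lemma 2, and Lemma 3 applied to singletons, give
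$$\mathbb E\,W_{w^1}(A)\le9\,\mathrm{OPT},\qquad\mathbb E\sum_{t\in U}\mathrm{fan}_{w^1}(t,U-t)\le36k\,\mathrm{OPT}.\tag{4}$$
In particular, Step 3 has expected cost at most $36k\,\mathrm{OPT}$.

For Step 2, let $U$ be one color class. The set $U-t$ is independent of the event $t\in U$, which has probability $1/(2k)$. The expected cost of the step is therefore at most
$$2^{-m}\cdot2k\sum_{t\in T}\mathbb E\,\mathrm{fan}_{w^1}(t,U-t)=2^{-m}(2k)^2\,\mathbb E\sum_{t\in U}\mathrm{fan}_{w^1}(t,U-t)\le36k\,\mathrm{OPT}.$$

**Step 4(a).** For the analysis, form sets $T=T_0\supseteq T_1\supseteq\cdots$ by keeping each terminal independently with probability $1/2$ at each level. We regard the anchors as $T_m$.

Let $H^*$ consist of the temporary paths and, for each $i<m$ and $t\in T_i\setminus T_{i+1}$, a $w^1$-cheapest $k$-fan from $t$ to $T_{i+1}$ in the original graph. Then $H^*$ is $k$-feasible. Indeed, a cut containing an anchor has order at least $k$. For any other cut, apply Proposition 1 to a terminal of highest level in it.

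Given $T_i\ni t$ and $T_{i+1}-t$, the terminal $t$ is equally likely to be kept or dropped. Hence
$$\mathbb E\sum_{t\in T_i\setminus T_{i+1}}\mathrm{fan}_{w^1}(t,T_{i+1})=\mathbb E\sum_{t\in T_{i+1}}\mathrm{fan}_{w^1}(t,T_{i+1}-t).\tag{5}$$
The $c_{w^1}$-cost of a fan is twice its weight. So (4) gives $\mathbb E\,c_{w^1}(H^*)\le72mk\,\mathrm{OPT}$.

Fix a round $(\ell,p)$, and condition on the sets $T_i$ and on everything before the round. Let $V(J)$ be the set of vertices touched by $J$. Mixing the flows of $x$ with $\ell$ disjoint paths in $J$ shows that
$$x'=\frac1j\,x+\Big(1-\frac1j\Big)\mathbf 1_{V(J)}$$
is a fractional $(\ell+1)$-solution, because $k/j+(1-1/j)\ell=\ell+1$. It agrees with $x/j$ on every vertex of positive current weight. Its current cost is thus at most $\mathrm{OPT}/j$, and sampling by $x/j$ has the same effect as sampling by $x'$.

Apply Lemma 3 to the cores, with $\kappa=\ell+1$, drawing $A$ independently of the new sample. By Lemma 2(a), $W(A)\le2c_{w^1}(H^*)$ before the sample. By Lemma 2(b), after removing the conditioning, the expectation of $W(A)$ after the sample is at most
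$$2^{-\mu'}\cdot144mk\,\mathrm{OPT}+8\,\mathrm{OPT}/j\le9\,\mathrm{OPT}/j .$$
So the fans of this round have expected cost at most $36k\,\mathrm{OPT}/(pj)$. Summing over $p=j,2j,\dots$ and then over $j$ gives at most
$$\sum_{j=1}^k\frac{72k}{j^2}\,\mathrm{OPT}=O(k)\,\mathrm{OPT}.$$
There are at most $m$ rounds for each $j$, and each sample has expected cost at most $2\mu'\,\mathrm{OPT}/j$. The samples therefore cost $O(\log^3(2k))\,\mathrm{OPT}$ in total, which is $O(k)\,\mathrm{OPT}$.

**Step 4(b).** By Lemma 9, it suffices to exhibit cheap solutions to **Cover**. Let $A$ contain each terminal independently with probability $1/(2k)$, independently of the algorithm and of the sets $T_i$. Put $A_i=A\cap T_i$.

Let $H_L$ be the union, over $i<L$ and $t\in A_i\setminus A_{i+1}$, of a $w^1$-cheapest weak $k$-fan from $t$ to $A_{i+1}$ in the original graph. The symmetry used in (5), together with (4), gives
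$$\mathbb E\,c_{w^1}(H_L)\le2\sum_{i<L}\mathbb E\,W_{w^1}(A_{i+1})\le18L\,\mathrm{OPT}.\tag{6}$$

Now fix everything except $A$, and consider a pair with $f(X,Y)>0$ in a call to COMPLETE. By Lemma 9(a), $X$ has at least $2k$ terminals, and we also have $|S|<k$. Call $A$ *good* for this pair if it meets $X$ and misses $S$. These two events are independent, so $A$ is good with probability at least $(1-1/e)/2\ge1/4$.

In Step 4(b), $f(X,Y)=1$ because $J$ is $\ell$-feasible, and $X$ contains no anchor by Lemma 9(a). If $A$ is good, take the largest $i$ for which $A_i$ meets $X$. Then $i<m$, and $H_m$ contains a weak $k$-fan that starts in $X$ and has all its ends in $Y$. At most $|S|$ of its paths meet $S$, and the others contain distinct crossing edges. So $H_m\setminus J$ has at least $k-|S|-d_J(X,Y)=j$ crossing edges.

It follows that $y_e=\min\{1,4\Pr_A[e\in H_m]/j\}$ is feasible for **Cover**$(\ell+1)$. By (6) and Lemma 9(b), the call has expected cost at most $144m\,\mathrm{OPT}/j$. The sum over $j$ is $O(\log^2(2k))\,\mathrm{OPT}$.

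**Step 5.** Let $L=\lceil\log_2h\rceil$. Form $H$ from $H_L$ by adding, for each member of $A_L$, a cheapest set of $k$ internally disjoint paths to $r$. Each such set has weight at most $\mathrm{OPT}$, and $\mathbb E|A_L|\le1$. Hence $\mathbb E\,c_{w^1}(H)\le(18L+2)\,\mathrm{OPT}$.

Suppose that $A$ is good for a pair with $f(X,Y)>0$. The argument above, applied to the largest $i\le L$ for which $A_i$ meets $X$, shows that $H\setminus J$ has at least $f(X,Y)$ crossing edges.

Set $y_e=\min\{1,4\Pr_A[e\in H]\}$, and let $b$ be the number of crossing edges outside $J$ with $y_e=1$. For every good $A$, the set $H\setminus J$ has at least $f(X,Y)-b$ other crossing edges. The $y$-values of the other crossing edges therefore sum to at least $f(X,Y)-b$. Thus $y$ is feasible, and Step 5 has expected cost $O(\log h)\,\mathrm{OPT}$.

Alternatively, fix acyclic flows supported by $x$, and let $y_e$ be the largest flow that any terminal sends on $e$. Every edge has an end outside $T\cup\{r\}$, and $y_e\le\min\{1,x_v\}$ for each such end $v$. This vector is feasible for **Cover**$(k)$ and costs at most $\Delta\,\mathrm{OPT}$. So Step 5 also costs at most $2\Delta\,\mathrm{OPT}$.

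Adding the bounds for the five steps gives $O(k+\min\{\Delta,\log h\})\,\mathrm{OPT}$. ∎

## 3 Rent-or-Buy

We now turn to SS-$k$-RENT-OR-BUY, again with all edges subdivided. A vertex $v$ can be bought for $Mw_v$ or rented for $w_v$ per terminal.

The relaxation has a vector $x\ge0$ for purchases and a vector $g^t\ge0$ for the rentals of each terminal $t$. It requires that $t$ can send $k$ units to $r$ under the vertex capacities $\min\{1,x_v+g^t_v\}$. It minimizes $M\,w\cdot x+\sum_tw\cdot g^t$. Its value $\mathrm{OPT}'$ is a lower bound on the cost of any routing.

> MARK-AND-RENT:
> 1. Solve the relaxation. Mark each terminal independently with probability $1/M$. Let $R$ be the marked set, and put $x^R=x+\sum_{t\in R}g^t$.
> 2. Buy the output of ANCHOR-AND-CONNECT for the terminal set $R$.
> 3. Run SAMPLE$(x^R,\mu)$, buying the sampled vertices.
> 4. Each unmarked terminal rents a cheapest $k$-fan to $R$, paying only for vertices that have not been bought.

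THEOREM 10. MARK-AND-RENT *is a randomized $O(k+\min\{\Delta,\log h\})$-approximation for* SS-$k$-RENT-OR-BUY *with unit demands, edge and vertex costs, and cost-free terminals and root.*

PROOF. By Proposition 1, each unmarked terminal has $k$ internally disjoint paths to $r$ in the union of its own fan and the bought subgraph. The cost of the resulting routing is at most the total paid for purchases and rentals.

The vector $x^R$ is a fractional $k$-solution for $R$, and $\mathbb E[w\cdot x^R]=\mathrm{OPT}'/M$. By Theorem 4, the expected cost of Step 2 is within the claimed bound. That of Step 3 is at most $2\mu\,\mathrm{OPT}'$.

To bound the rent, draw in advance independent sets $Z_0$ and $Z_t$ for $t\in T$. They contain each vertex $v$ independently with probabilities $1-e^{-2\mu x_v}$ and $1-e^{-2\mu g^t_v}$, respectively. Given $R$, the set $Z(R)=Z_0\cup\bigcup_{t\in R}Z_t$ contains each $v$ independently with probability $1-e^{-2\mu x^R_v}$. We may therefore couple Step 3 so that it buys a superset of $Z(R)$.

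Let $\rho_t$ be the least weight of a $k$-fan from $t$ to $R-t$ under the weights $w^{Z(R+t)}$. The rent paid by $t$ is at most $\rho_t+w(Z_t)$. Moreover, $\rho_t$ is independent of whether $t$ is marked. Applying Lemmas 2 and 3 to the terminal set $R$, as in (4), we get
$$\sum_{t\in T}\mathbb E\,\rho_t=M\,\mathbb E\sum_{t\in R}\mathrm{fan}_{w^{Z(R)}}(t,R-t)\le36kM\,\mathbb E[w\cdot x^R]=36k\,\mathrm{OPT}'.$$
Finally, $\sum_t\mathbb E\,w(Z_t)\le2\mu\sum_tw\cdot g^t\le2\mu\,\mathrm{OPT}'$. ∎
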